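# THE CUBE DIMENSION AND OPTIMAL MINIMUM DISTANCE ESTIMATION IN NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We show that a class of regression functions admits an $L^1$ oracle inequality with remainder of order $\sigma/\sqrt n$, on all designs and at all noise levels, if and only if a combinatorial parameter, its cube dimension, is finite. A scale-sensitive version of this parameter gives the optimal remainder for larger classes as well, without logarithmic factors. The remainder is attained by a minimum distance estimate, and a penalized version adapts to any sequence of models.

## 1. INTRODUCTION

The minimum distance method of Yatracos (1985), developed in Devroye and Lugosi (2001), compares two candidates $f$ and $g$ through the sign of $f-g$. Hengartner and Wegkamp (2001) carried it over to regression. The $L^1$ risk of their estimate is at most three times the approximation error of the model, plus a remainder governed by the VC dimension $V$ of these signs. Bunea and Wegkamp (2003) added a penalty that selects among nested models. For symmetric errors with four moments, their remainder is of order $\sqrt{V\log n/n}$.

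More recent work has improved the leading constant in density estimation, see Bousquet, Kane and Moran (2019) and Kale, Shaeiri and Talwar (2026). Baraud (2021) treats other losses, and Li, Han and Jun (2026) obtain variance adaptive $L^1$ inequalities in regression. Here we ask for which classes an $L^1$ oracle inequality holds at all, and what its best remainder is.

Partial answers are known. For bounded classes, the fat-shattering dimension of Kearns and Schapire (1994) decides whether uniformly consistent estimation is possible, see Bartlett, Long and Williamson (1996) and Alon *et al.* (1997). It determines the uniform entropy up to a logarithm (Mendelson and Vershynin, 2003), and up to constants under a polynomial growth condition (Rudelson and Vershynin, 2006). These results do not identify the classes with rate $n^{-1/2}$. We shall see that this rate is possible even if the fat-shattering dimension is infinite at every scale. For quadratic loss and convex classes, Neykov (2022) characterizes the minimax risk by local entropy, but the $L^1$ and $L^2$ rates need not agree.

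We answer both questions, in the worst case over designs. The relevant parameter is obtained from fat-shattering by also bounding the margins from *above*. No convexity, boundedness or growth condition is needed. For a star-shaped class we obtain the minimax risk and the best remainder, up to universal constants, at each sample size and noise level. For an arbitrary class we obtain them after a monotone regularization in the noise level, and some regularization is unavoidable.

Our lower bound concerns a correct model with Gaussian errors, while our upper bound allows any regression function and any errors with four moments. Thus misspecification and heavy tails cost only a constant in the remainder. In density estimation, by contrast, a learnable class need not satisfy any oracle inequality (Ben-David *et al.*, 2023).

Section 2 defines the dimension and the estimates and states the results. Section 3 contains the proofs.

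## 2. OPTIMAL MINIMUM DISTANCE ESTIMATION

**Preliminaries.** We observe
$$Y_i=g_0(x_i)+\varepsilon_i,\qquad i=1,\dots,n.$$
The design points $x_i$ are fixed elements of a set $\mathcal X$ and may repeat. The function $g_0$ is arbitrary. The errors are independent, with
$$\mathbb E\varepsilon_i=0,\qquad \mathbb E\varepsilon_i^4\le\sigma^4 .$$
We identify a function $g$ with the vector of values $g_i=g(x_i)$, and write
$$\|g\|_n=\frac1n\sum_{i=1}^n|g_i|,\qquad \langle f,g\rangle_n=\frac1n\sum_{i=1}^nf_ig_i .$$
Given a nonempty class $\mathcal G$ of real functions on $\mathcal X$, the inequality sought by Hengartner and Wegkamp (2001) and Bunea and Wegkamp (2003) is
$$\mathbb E\|\hat g-g_0\|_n\le C_1\inf_{g\in\mathcal G}\|g-g_0\|_n+C_2\,n^{-1/2}.\tag{2.1}$$
The letter $C$ denotes universal constants.

**Definition.** Points $\xi_1,\dots,\xi_d\in\mathcal X$ *carry a $\gamma$-cube* of $\mathcal G$ if there is $c\in\mathbb R^d$ such that, for every $e\in\{-1,1\}^d$, some $g_e\in\mathcal G$ satisfies
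$$\gamma\le e_i\,\big(g_e(\xi_i)-c_i\big)\le3\gamma,\qquad i=1,\dots,d.$$
Let $d(\mathcal G,\gamma)$ be the supremum of such $d$, or zero if there is none. The *cube dimension* of $\mathcal G$ is $\dim\mathcal G=\sup_{\gamma>0}d(\mathcal G,\gamma)$.

Without the upper bound $3\gamma$, this is the fat-shattering dimension $\operatorname{fat}(\mathcal G,\gamma)$. Simon (1997) used a related notion, with exactly prescribed values, for lower bounds. Our remainder is
$$\rho_n(\mathcal G,\sigma)=\sup_{\gamma>0}\ \min\Big\{\gamma,\ \sigma\sqrt{\frac{d(\mathcal G,\gamma)\wedge n}{n}}\Big\}.$$
The ratio $\rho_n(\mathcal G,\sigma)/\sigma$ is nonincreasing in $\sigma$ and in $n$, while $\sqrt n\,\rho_n(\mathcal G,\sigma)$ is nondecreasing in $n$. Moreover,
$$d(\mathcal G,u)\wedge n\le n\rho_n^2(\mathcal G,\sigma)/\sigma^2\qquad\text{for all }u>\rho_n(\mathcal G,\sigma).\tag{2.2}$$

To construct the estimates, we replace each class by a countable subclass that is dense for $\|\cdot\|_n$. This preserves the approximation error and does not increase $\rho_n$. Given classes $\mathcal G_1,\mathcal G_2,\dots$, call $(\gamma,D)$ *admissible* for $\mathcal G_k$ if
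$$2\log(k+1)\le D\qquad\text{and}\qquad d(\mathcal G_k,u)\wedge n\le D\quad\text{for all }u\ge\gamma/2 .$$
A single class is regarded as $\mathcal G_1$. A function belonging to several classes is regarded as a separate element of each.

For $f$ and $g$ in classes for which $(\gamma,D)$ is admissible, Lemma 3.3 provides a vector $t_{\gamma,D}(f,g)\in[-1,1]^n$ that replaces $\operatorname{sgn}(f-g)$. Throughout, $K\ge1$ is the universal constant of that lemma.

**A single model.** Fix $\delta\in(0,1]$ and put $\kappa=\delta/(20K)$. We combine the tests as in Birgé (2006).

*Step 1.* For distinct $f,g\in\mathcal G$, let $\gamma$ be the integer power of 2 with $\gamma\le\kappa\|f-g\|_n<2\gamma$. Let $D$ be the smallest number for which $(\gamma,D)$ is admissible. Say that $f$ *beats* $g$ if
$$\big\langle Y-\tfrac12(f+g),\,t_{\gamma,D}(f,g)\big\rangle_n\ge0 .$$

*Step 2.* Put $r(g)=\sup\{\|f-g\|_n: f\text{ beats }g\}$, with $\sup\emptyset=0$. Let $\hat g$ be the lexicographically smallest point in the closure of $\mathcal G$ such that $\|\hat g-g\|_n\le r(g)$ for all $g\in\mathcal G$.

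The procedure does not use $\sigma$.

**Theorem 2.1.** *For every class $\mathcal G$ and every design, $\hat g$ is well defined, and for all $g_0$ and $\sigma$,*
$$\mathbb E\|\hat g-g_0\|_n\le(3+\delta)\inf_{g\in\mathcal G}\|g-g_0\|_n+C\delta^{-2}\rho_n(\mathcal G,\sigma).$$

To show that the remainder is optimal, consider the minimax risk of the correctly specified Gaussian model,
$$R_n(\mathcal G,\sigma)=\sup_{x_1,\dots,x_n}\ \inf_{\tilde g}\ \sup_{g_0\in\mathcal G}\mathbb E\|\tilde g-g_0\|_n,\qquad\varepsilon_i\sim N(0,\sigma^2).$$
An oracle inequality valid for these errors on all designs has remainder at least $R_n(\mathcal G,\sigma)$, whatever its leading constant.

**Theorem 2.2.** *Write $\rho_n=\rho_n(\mathcal G,\sigma)$.*

*(a) For every class $\mathcal G$,*
$$\frac{\rho_n}{42}\le\sup_{\sigma'\ge\sigma}\frac{\sigma}{\sigma'}R_n(\mathcal G,\sigma')\le C\rho_n .$$

*(b) If $\mathcal G$ is star-shaped about one of its elements, then*
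$$\frac{\rho_n}{42}\le R_n(\mathcal G,\sigma)\le C\rho_n .$$

*(c) If $|g|\le B$ for all $g\in\mathcal G$, then, with $\Phi$ the standard normal distribution function,*
$$\frac{\Phi(-3B/\sigma)}{12}\,\rho_n\le\max_{m\le n}\sqrt{\frac mn}\,R_m(\mathcal G,\sigma)\le C\rho_n .$$

**Corollary 2.3.** *If $\dim\mathcal G<\infty$, then (2.1) holds for all $n$, all designs and all $\sigma$, with $C_1=3+\delta$ and $C_2=C\delta^{-2}\sigma\sqrt{\dim\mathcal G}$.*

*Conversely, suppose that for all $n$, all designs and all $\sigma$, some estimate satisfies (2.1) with $C_2=A\sigma$ and some finite $C_1$. Then $\dim\mathcal G\le CA^2$. If $\mathcal G$ is uniformly bounded, this assumption at a single $\sigma>0$ already implies $\dim\mathcal G<\infty$.*

**Model selection.** Let $\mathcal G_1,\mathcal G_2,\dots$ be arbitrary classes, and suppose that $\sigma$ is known. Put $\kappa=\delta/(8K)$, and let $\gamma_k$ be the smallest integer power of 2 with
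$$\kappa\gamma_k\ge\rho_n(\mathcal G_k,\sigma)+\sigma\sqrt{2\log(k+1)/n}.$$
The penalty is $\operatorname{pen}(k)=K\gamma_k$. As in Bunea and Wegkamp (2003), it enters both the maximization and the minimization.

*Step 1.* For $f\in\mathcal G_k$ and $g\in\mathcal G_m$, put $t(f,g)=t_{\gamma,D}(f,g)$, where $\gamma=\gamma_k\vee\gamma_m$ and $D=\kappa^2n\gamma^2/\sigma^2$. By (2.2), this pair is admissible for both classes.

*Step 2.* For $g\in\mathcal G_m$, put
$$\Gamma(g)=\sup_k\sup_{f\in\mathcal G_k}\Big\{\langle Y-g,t(f,g)\rangle_n-\frac\delta8\|f-g\|_n-\operatorname{pen}(k)\Big\}+2\operatorname{pen}(m).$$
Let $\hat g$ be the first element, in a fixed enumeration of all the models, with $\Gamma(\hat g)\le\inf\Gamma+\sigma/\sqrt n$.

**Theorem 2.4.** *For every design and every $g_0$,*
$$\mathbb E\|\hat g-g_0\|_n\le\inf_k\Big\{(3+\delta)\inf_{g\in\mathcal G_k}\|g-g_0\|_n+\frac C\delta\Big(\rho_n(\mathcal G_k,\sigma)+\sigma\sqrt{\frac{\log(k+1)}n}\Big)\Big\}.$$

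**Corollary 2.5.** *Let $(X_i,Y_i)$, $i\le n$, be i.i.d., with $X_i\sim\mu$, $g_0(x)=\mathbb E(Y_1\mid X_1=x)$ and $\mathbb E(Y_1^4\mid X_1)\le\sigma^4$. Let the $\mathcal G_k$ be countable classes of measurable functions. There is an estimate $\tilde g$, not depending on $\mu$, such that*
$$\mathbb E\|\tilde g-g_0\|_{L^1(\mu)}\le\inf_k\Big\{(3+\delta)\inf_{g\in\mathcal G_k}\|g-g_0\|_{L^1(\mu)}+\frac C{\delta^2}\Big(\rho_n(\mathcal G_k,\sigma)+\sigma\sqrt{\frac{\log(k+1)}n}\Big)\Big\}.$$

**Remark.** On points that carry a cube, $g_e-g_{-e}$ has sign pattern $e$. Hence $\dim\mathcal G\le V$ and $\rho_n\le\sigma\sqrt{V/n}$. Theorem 2.4 therefore removes the factor $\log n$, the symmetry of the errors and the nesting from the result of Bunea and Wegkamp (2003). It also lowers their overall leading constant from 9 to $3+\delta$. Taking $\mathcal X=\{x_1,\dots,x_n\}$ shows that only cubes carried by design points matter in Theorems 2.1 and 2.4.

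**Remark.** The cube dimension can be finite when the classical dimensions are not. Let $\mathcal X$ be infinite. Let $\mathcal G$ consist of the functions with values in $\{0\}\cup\{4^l:l\in\mathbb Z\}$ that take each nonzero value at most once. Then $V=\infty$, and $\operatorname{fat}(\mathcal G,\gamma)=\infty$ for every $\gamma$.

For a $\gamma$-cube, let $g_+$ and $g_-$ correspond to the two constant sign patterns. At each of its points, $2\gamma\le g_+-g_-\le6\gamma$ and $0\le g_-\le g_+/4$, so $g_+\in[2\gamma,8\gamma]$. This interval contains at most two powers of 4. Thus $\dim\mathcal G\le2$, and (2.1) holds.

**Remark.** If $\mathcal G$ is convex, then $d(\mathcal G,\gamma)=\operatorname{fat}(\mathcal G,\gamma)$. Indeed, by the separation theorem, the convex hull of vectors that shatter with margin $\gamma$ around $c$ contains $c+[-\gamma,\gamma]^d$. So Theorem 2.2(b) expresses the minimax risk of every convex class through its fat-shattering dimension. Part (b) also covers neural networks with an $\ell^1$ bound on the outer weights, which form star-shaped classes.

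**Remark.** Part (b) does not extend to all classes. For the class of all $\{0,1\}$-valued functions on an infinite set, $\rho_n=\sigma\wedge\frac12$, whereas rounding gives $R_n\le\Phi(-1/(2\sigma))$.

The choice of loss matters too. The constant functions and the functions supported on at most one point both have $d(\mathcal G,\gamma)=1$ for all $\gamma$. On $n$ distinct points their minimax $L^2$ risks are of order $\sigma/\sqrt n$ and $\sigma\sqrt{\log n/n}$, respectively.

**Remark.** We do not claim optimality on each individual design, or computational efficiency. For a single class with $V<\infty$, Hengartner and Wegkamp (2001) obtain leading constant exactly 3, where we need $3+\delta$.

## 3. PROOFS

We describe each function by its rounded values on random subsets of the design, at all scales above $\gamma$. The description nearly determines the function, and it is short once the description of a nearby function is known. The tests are computed from the descriptions alone.

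We use the following theorem of Haussler, Littlestone and Warmuth (1994), see also Haussler (1995). *Let $W\subset\{0,1\}^I$, with $I$ finite, have VC dimension $v$. Join two elements of $W$ if they differ in exactly one coordinate. Then the edges can be oriented so that all out-degrees are at most $v$.* Bartlett and Long (1998) earlier applied such orientations to the prediction of real-valued functions. We fix one orientation for each such $W$. Since our classes are countable, all objects below are then measurable.

**Lemma 3.1.** *Let $(\gamma,D)$ be admissible for $\mathcal G_k$. Let $a\ge\gamma$, $U\in\mathbb R$ and $I\subset\{1,\dots,n\}$, and put*
$$W_I=\big\{(\lfloor(g_i+U)/a\rfloor)_{i\in I}:g\in\mathcal G_k\big\}.$$
*Join two elements of $W_I$ by an edge in direction $i$ if they agree outside $i$ and their $i$-th coordinates differ by 2, 3, 4 or 5. The edges can be oriented so that all out-degrees are at most $8D$.*

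*Proof.* An edge changes one coordinate from some $y$ to $y+q$. Sort the edges into eight types according to $q\in\{2,3,4,5\}$ and the parity of $\lfloor y/q\rfloor$. For a fixed type, the pairs $\{y,y+q\}$ partition $\mathbb Z$. Their products $\prod_{i\in I}\{y_i,y_i+q\}$ partition $\mathbb Z^I$ into boxes, and each edge of this type lies within a box.

Identify one box with $\{0,1\}^I$, and suppose that its intersection with $W_I$ shatters $J\subset I$. Put $c_i=a(y_i+(q+1)/2)-U$. For each $e\in\{-1,1\}^J$, some $g\in\mathcal G_k$ satisfies
$$\frac{(q-1)a}2\le e_i(g_i-c_i)\le\frac{(q+1)a}2,\qquad i\in J.$$
Since $q+1\le3(q-1)$, the points $x_i$, $i\in J$, carry a $u$-cube with $u=(q-1)a/2\ge\gamma/2$. Hence $|J|\le D$. Apply the theorem above in each box, for each of the eight types. $\square$

Fix $(\gamma,D)$. In the next two lemmas, $f$ and $g$ range over the classes for which this pair is admissible. Let $L\ge0$ be the least integer with $D2^{L/2}\ge n$. Put $a_l=2^l\gamma$, let $U$ be uniform on $[0,a_L)$, and define the *labels*
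$$[y]_l=\lfloor(y+U)/a_l\rfloor,\qquad0\le l\le L.$$
For $0\le j\le l\le L$, let $S_{j,l}$ contain each $i\in\{1,\dots,n\}$ independently with probability
$$p_{j,l}=\min\{1,\ D2^{5j/8+l/2}/n\}.$$
In particular, $p_{j,L}=1$. These sets and $U$ are independent of each other and of the data. We denote them collectively by $\omega$, and averaging over them by $\mathbb E_\omega$. We have
$$[y]_{l+1}=\lfloor[y]_l/2\rfloor,\qquad\mathbb E_\omega\big|[y]_l-[y']_l\big|=|y-y'|/a_l .\tag{3.1}$$
The *$j$-th sketch* of $f\in\mathcal G_k$ consists of $k$ and the labels $[f_i]_l$ for $i\in S_{j,l}$ and $j\le l\le L$.

**Lemma 3.2.** *For $0\le j\le L$, there is a vector $z_j(f)\in\mathbb Z^n$, determined by $\omega$ and the $j$-th sketch of $f$, such that the sets*
$$B_j(f)=\big\{i:|z_j(f)_i-[f_i]_j|\ge2\big\}$$
*satisfy $B_L(f)=\emptyset$ and $\mathbb E_\omega|B_j(f)|\le28\,n\,2^{-9j/8}$.*

*Proof.* Fix $j$ and $i$. We define integers $w_L,w_{L-1},\dots,w_j$ and put $z_j(f)_i=w_j$. If $i\in S_{j,l}$, let $w_l=[f_i]_l$. This covers $l=L$.

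Otherwise, take the oriented graph of Lemma 3.1 with $a=a_l$ and $I=S_{j,l}\cup\{i\}$. Call
$$y\in\{2w_{l+1}-2,\dots,2w_{l+1}+3\}$$
a *candidate* if the labels of $f$ on $S_{j,l}$, completed by $y$ at $i$, form a vertex with no outgoing edge in direction $i$. Let $w_l$ be the smallest candidate, or $2w_{l+1}$ if there is none. Two candidates differ by at most 1. Otherwise they would be joined by an edge in direction $i$, which is outgoing for one of them.

Let $O_l(I)$ be the set of directions of the outgoing edges at the vertex $([f_h]_l)_{h\in I}$, so that $|O_l(I)|\le8D$. Suppose that $|w_{l+1}-[f_i]_{l+1}|\le1$ and $i\notin O_l(S_{j,l}\cup\{i\})$. By (3.1), $[f_i]_l$ is then a candidate, and therefore $|w_l-[f_i]_l|\le1$. By induction, $B_j(f)$ is contained in the union over $j\le l\le L$ of the sets
$$E_l=\big\{i\notin S_{j,l}:\ i\in O_l(S_{j,l}\cup\{i\})\big\}.$$

If $p=p_{j,l}=1$, then $E_l$ is empty. If $p<1$, then $\mathbb P\{S_{j,l}=I\setminus\{i\}\}=\frac{1-p}p\,\mathbb P\{S_{j,l}=I\}$ for $i\in I$. Summing over $I$ and $i\in O_l(I)$, conditionally on $U$, gives
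$$\mathbb E_\omega|E_l|=\frac{1-p}p\,\mathbb E_\omega|O_l(S_{j,l})|\le\frac{8D}p=8n\,2^{-5j/8-l/2}.$$
Now sum over $l\ge j$. $\square$

**Lemma 3.3.** *There are a universal constant $K\ge1$ and vectors $t(f,g)=t_{\gamma,D}(f,g)\in[-1,1]^n$, depending neither on the responses nor on $\sigma$, with the following properties.*

*(i) $t(f,g)=-t(g,f)$ and $\langle f-g,t(f,g)\rangle_n\ge\|f-g\|_n-K\gamma$.*

*(ii) Fix $g$, and let $\kappa>0$ satisfy $D\le\kappa^2n\gamma^2/\sigma^2$. There are nonnegative random variables $Z$ and $Z_\gamma$ such that, for all $f$ simultaneously,*
$$\langle\varepsilon,t(f,g)\rangle_n\le K\kappa\big(\|f-g\|_n+\gamma\big)+Z_\gamma+Z .$$
*They satisfy $\mathbb EZ_\gamma\le5\sigma^2/(n\kappa\gamma)$ and $\mathbb EZ\le4\sigma/\sqrt n$, and $Z$ is the same for all $g$, $\gamma$, $D$ and $\kappa$.*

*Proof.* Let
$$F_j=\{i:|z_j(f)_i-z_j(g)_i|\ge3\}.$$
Start with $T_{-1}=0$. For $j=0,\dots,L$, let $T_j$ equal $\operatorname{sgn}(z_j(f)-z_j(g))$ on $F_j$ and $T_{j-1}$ elsewhere. Define
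$$t(f,g)=\mathbb E_\omega T_L .$$
This vector lies in $[-1,1]^n$ and is antisymmetric in $(f,g)$. Write $B_j=B_j(f)\cup B_j(g)$.

*Proof of (i).* Suppose that $|f_i-g_i|\ge5\gamma$, and let $j\le L$ be the largest index with $|f_i-g_i|\ge5a_j$. The labels $[f_i]_j$ and $[g_i]_j$ then differ by at least 5.

Assume that $i\notin B_h$ for all $h\ge j$. Then $i\in F_j$. Moreover, whenever $h\ge j$ and $i\in F_h$, the difference $z_h(f)_i-z_h(g)_i$ has the sign of $[f_i]_h-[g_i]_h$, and hence that of $f_i-g_i$. Thus $T_{L,i}=\operatorname{sgn}(f_i-g_i)$.

Since $B_L$ is empty, the assumption can fail only if $j<L$, and then $|f_i-g_i|<10a_j$. It follows that, for every $i$,
$$|f_i-g_i|-T_{L,i}(f_i-g_i)\le10\gamma+20\sum_{h=0}^La_h\mathbf 1\{i\in B_h\}.$$
By Lemma 3.2, the average of the right side over $i$ and $\omega$ is at most $10\gamma+1120\gamma\sum_{h\ge0}2^{-h/8}\le C\gamma$.

*Proof of (ii).* We first truncate the errors. Put $b=\sigma n^{1/6}$, and let $\eta_i$ be $\varepsilon_i\mathbf 1\{|\varepsilon_i|\le b\}$ minus its mean. Then
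$$|\eta_i|\le2b,\qquad\mathbb E\eta_i^2\le\sigma^2,\qquad\mathbb E\eta_i^4\le16\sigma^4,\qquad\mathbb E|\varepsilon_i-\eta_i|\le\frac{2\sigma^4}{b^3}=\frac{2\sigma}{\sqrt n}.$$
Let $A$ be the event $\{n^{-1}\sum_i\eta_i^4\le48\sigma^4\}$. The variables $n^{-2/3}(\eta_i/2\sigma)^4$ lie in $[0,1]$ and have mean at most $n^{-2/3}$. Since $e^x\le1+2x$ on $[0,1]$, Chernoff's bound gives $\mathbb P(A^c)\le\exp(-n^{1/3})$. Hence
$$Z=\|\varepsilon-\eta\|_n+2b\,\mathbf 1_{A^c}$$
has mean at most $4\sigma/\sqrt n$, and it remains to bound $\langle\eta,t(f,g)\rangle_n$ on $A$. On this event the Cauchy–Schwarz inequality gives, for every set $F$ of indices,
$$\frac1n\sum_{i\in F}(\eta_i^2+\sigma^2)\le8\sigma^2\sqrt{|F|/n}.\tag{3.2}$$

Write $T_L=\sum_{j=0}^Lv_j$, where $v_j=T_j-T_{j-1}$. The vector $v_j$ is supported on $F_j$, and its entries are bounded by 2 in absolute value. Put $\theta=1+\|f-g\|_n/\gamma$. If $i\in F_j\setminus B_j$, then $[f_i]_j\ne[g_i]_j$. So (3.1) and Lemma 3.2 yield
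$$\mathbb E_\omega|F_j|/n\le\|f-g\|_n/a_j+56\cdot2^{-9j/8}\le56\,\theta\,2^{-j}.\tag{3.3}$$

Next we encode $v_j$. For fixed $\omega$ and $g$, it is determined by the sketches of $f$ of orders $0,\dots,j$. These in turn are determined by the *code* consisting of the index $k$ of $f$ and the integers
$$\Delta_{l,i}=[f_i]_l-[g_i]_l,\qquad i\in S_{h,l},\quad0\le h\le j,\quad h\le l\le L.$$
Give this code the length
$$\ell_j=2\log(k+1)+\sum_{h=0}^j\sum_{l=h}^L\sum_{i\in S_{h,l}}\big((l+1)|\Delta_{l,i}|+2e^{-l}\big).$$
We have $\sum_{k\ge1}(k+1)^{-2}\le1$ and
$$\sum_{\Delta\in\mathbb Z}e^{-(l+1)|\Delta|}\le1+2e^{-l}\le\exp(2e^{-l}).$$
Therefore the sum of $e^{-\ell_j}$ over all distinct codes is at most 1. For each fixed $f$, admissibility and (3.1) give
$$\mathbb E_\omega\ell_j\le D+2\theta D\sum_{h=0}^j2^{5h/8}\sum_{l\ge h}(l+1)2^{-l/2}\le C\theta D\,2^{j/4}.\tag{3.4}$$

Finally, we use the inequality $\exp(x-x^2/2)\le1+x+x^2/2$, valid for all real $x$, as in Bercu and Touati (2008). For fixed $v\in\mathbb R^n$ and $\lambda>0$, it shows that
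$$M(\lambda,v)=\exp\Big(\lambda\sum_i\eta_iv_i-\frac{\lambda^2}2\sum_iv_i^2(\eta_i^2+\sigma^2)\Big)$$
has mean at most 1. Put $\lambda_j=\kappa\gamma2^{3j/8}/\sigma^2$, and let $Q_j$ be the positive part of
$$\log\sum_{\text{codes}}e^{-\ell_j}M(\lambda_j,v_j).$$
Then $\mathbb EQ_j\le1$ for every $\omega$. Bounding one term of this sum by the whole and using (3.2), we obtain on $A$, for all $f$ and $\omega$,
$$\langle\eta,v_j\rangle_n\le16\lambda_j\sigma^2\sqrt{|F_j|/n}+\frac{\ell_j+Q_j}{n\lambda_j}.$$
Average over $\omega$, using Jensen's inequality, (3.3), (3.4), $\theta\ge1$ and $D\le\kappa^2n\gamma^2/\sigma^2$. This gives
$$\mathbb E_\omega\langle\eta,v_j\rangle_n\le C\kappa\gamma\theta\,2^{-j/8}+\frac{\mathbb E_\omega Q_j}{n\lambda_j}.$$
Summing over $j$ proves (ii) with $Z_\gamma=\sum_j\mathbb E_\omega Q_j/(n\lambda_j)$, because $\sum_{j\ge0}2^{-3j/8}<5$. $\square$

The lower bound is a variant of the lemma of Assouad (1983). We use mutual information because the value of $g_e$ at one point may reveal the signs at other points.

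**Lemma 3.4.** *If $d\ge1$ points carry a $\gamma$-cube of $\mathcal G$ and $36(n-1)\gamma^2\le d\sigma^2$, then*
$$R_n(\mathcal G,\sigma)\ge\tfrac12\,\gamma\,\Phi(-3\gamma/\sigma).$$

*Proof.* Let $e$ be uniform on $\{-1,1\}^d$ and take $g_0=g_e$. Let $x_j=\xi_{N_j}$, where $N_1,\dots,N_n$ are independent and uniform on $\{1,\dots,d\}$. The Bayes risk, averaged over these designs, is at most $R_n(\mathcal G,\sigma)$.

Fix $j$ and let $O=(N_h,Y_h)_{h\ne j}$. The signs $e_i$ are independent. Comparison with the law of $O$ under the mean vector $c$ therefore bounds the mutual informations by
$$\sum_{i=1}^dI(e_i;O)\le I(e;O)\le\frac{9(n-1)\gamma^2}{2\sigma^2}\le\frac d8 .$$
By Pinsker's inequality, the total variation distance between the laws of $O$ given $e_i=1$ and given $e_i=-1$ is at most $\sqrt{2I(e_i;O)}$. Its average over $i$ is thus at most $1/2$. Since $N_j$ is independent of $(e,O)$, every guess of $e_{N_j}$ based on $(O,N_j)$ is wrong with probability at least $1/4$.

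Given $(e,O,N_j)$, the density of $Y_j-c_{N_j}$ at $y$ is at least $\varphi_\sigma(|y|+3\gamma)$, where $\varphi_\sigma$ is the $N(0,\sigma^2)$ density. Applying the preceding bound for each fixed $y$, we see that a guess based on all the data is wrong with probability at least
$$\frac14\int\varphi_\sigma(|y|+3\gamma)\,dy=\frac12\Phi(-3\gamma/\sigma).$$
Given an estimate $\tilde g$, guess $+1$ if $\tilde g_j\ge c_{N_j}$ and $-1$ otherwise. A wrong guess implies $|\tilde g_j-g_e(x_j)|\ge\gamma$. Average over $j$. $\square$

*Proof of Theorem 2.1.* If $f$ beats $g$, then Lemma 3.3(i) gives, for their test $t$,
$$\tfrac12(1-K\kappa)\|f-g\|_n\le\tfrac12\langle f-g,t\rangle_n\le\langle Y-g,t\rangle_n .\tag{3.5}$$
The right side is at most $\|Y-g\|_n$, so $r(g)<\infty$. Of any two distinct functions, one beats the other, whence $\|f-g\|_n\le r(f)\vee r(g)$. A sequence along which $r$ tends to its infimum is therefore bounded, and each of its limit points meets the constraints of Step 2. These constraints define a compact set, so $\hat g$ exists.

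Write $\rho=\rho_n(\mathcal G,\sigma)$, and suppose first that $\rho<\sigma/\sqrt n$. By (2.2), $d(\mathcal G,u)=0$ for $u>\rho$. Any two elements of $\mathcal G$ then differ by at most $2\rho$ at every point, and the theorem follows.

Now let $\rho\ge\sigma/\sqrt n$, and fix $g\in\mathcal G$. For $\gamma\ge2\rho/\kappa$, (2.2) shows that the number $D$ of Step 1 satisfies
$$D\le2n\rho^2/\sigma^2\le\kappa^2n\gamma^2/\sigma^2 .$$
So Lemma 3.3(ii) applies. Put $Z^*=Z+\sum_\gamma Z_\gamma$, the sum running over the powers of 2 with $\gamma\ge2\rho/\kappa$. Then $\mathbb EZ^*\le9\rho$.

If $f$ beats $g$ and $\|f-g\|_n\ge4\rho/\kappa^2$, their test uses such a $\gamma$, and $\gamma\le\|f-g\|_n$. By (3.5),
$$\tfrac12(1-K\kappa)\|f-g\|_n\le\|g-g_0\|_n+2K\kappa\|f-g\|_n+Z^* .$$
Since $5K\kappa=\delta/4$ and $2/(1-\delta/4)\le2+\delta$, we conclude that
$$\|\hat g-g\|_n\le r(g)\le4\rho/\kappa^2+(2+\delta)\big(\|g-g_0\|_n+Z^*\big).$$
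Add $\|g-g_0\|_n$, take expectations, and minimize over $g$. $\square$

*Proof of Theorem 2.2.* Gaussian errors have fourth moment $3\sigma^4$, so Theorem 2.1 gives
$$R_n(\mathcal G,\sigma)\le C\rho_n(\mathcal G,3^{1/4}\sigma)\le C\rho_n(\mathcal G,\sigma).$$
The three upper bounds follow from the monotonicity properties of $\rho_n$.

For the lower bounds, let $d$ points carry a $\gamma$-cube, with $1\le d\le n$. Put $\beta=\min\{\gamma,\sigma\sqrt{d/n}\}$. The supremum of all such $\beta$ is $\rho_n$. Note that $\Phi(-1/2)/2>1/7$.

(a) Let $\sigma'=\max\{\sigma,6\gamma\sqrt{n/d}\}$. Lemma 3.4 gives $R_n(\mathcal G,\sigma')\ge\gamma/7$, and $\gamma\sigma/\sigma'\ge\beta/6$.

(b) Shrinking the functions $g_e$ towards the center of $\mathcal G$ shows that the same points carry a $(\beta/6)$-cube. Lemma 3.4 gives $R_n(\mathcal G,\sigma)\ge\beta/42$.

(c) Here $\gamma\le B$. Let $m=\min\{n,\,1+\lfloor d\sigma^2/(36\gamma^2)\rfloor\}$. Lemma 3.4 gives $R_m(\mathcal G,\sigma)\ge\gamma\Phi(-3B/\sigma)/2$, and $\gamma\sqrt{m/n}\ge\beta/6$. $\square$

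*Proof of Corollary 2.3.* The first claim follows from Theorem 2.1 and $\rho_n\le\sigma\sqrt{\dim\mathcal G/n}$. Conversely, (2.1) with $C_2=A\sigma$ implies $\sqrt n\,R_n(\mathcal G,3^{-1/4}\sigma)\le A\sigma$ for all $n$. For every $\sigma'>0$ we have $\sup_n\sqrt n\,\rho_n(\mathcal G,\sigma')=\sigma'\sqrt{\dim\mathcal G}$. The remaining claims thus follow from parts (a) and (c) of Theorem 2.2. $\square$

*Proof of Theorem 2.4.* The criterion $\Gamma$ is finite, and the choice $f=g$ shows that it is nonnegative. Hence $\hat g$ exists. Let $\hat k$ be its model index, and fix $g\in\mathcal G_m$. By Lemma 3.3(i) and the definition of $\Gamma$,
$$\begin{aligned}\|\hat g-g\|_n&\le\langle Y-g,t(\hat g,g)\rangle_n+\langle Y-\hat g,t(g,\hat g)\rangle_n+\operatorname{pen}(m)+\operatorname{pen}(\hat k)\\&\le\Gamma(g)+\Gamma(\hat g)+\frac\delta4\|\hat g-g\|_n .\end{aligned}$$
Consequently,
$$\|\hat g-g\|_n\le(2+\delta)\big(\Gamma(g)+\sigma/\sqrt n\big).$$

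Apply Lemma 3.3(ii) for each power of 2 with $\gamma\ge\gamma_m$, and put $Z^*=Z+\sum_\gamma Z_\gamma$. Since $\kappa\gamma_m\ge\sigma/\sqrt n$, we have $\mathbb EZ^*\le14\sigma/\sqrt n$. Moreover, $K\kappa=\delta/8$ and $K\kappa(\gamma_k\vee\gamma_m)\le\operatorname{pen}(k)+\operatorname{pen}(m)$. Hence
$$\Gamma(g)\le\|g-g_0\|_n+3\operatorname{pen}(m)+Z^* .$$
Finally,
$$\operatorname{pen}(m)\le\frac{16K^2}{\delta}\Big(\rho_n(\mathcal G_m,\sigma)+\sigma\sqrt{2\log(m+1)/n}\Big).$$
Use the triangle inequality, take expectations, and minimize over $g$ and $m$. $\square$

*Proof of Corollary 2.5.* Put $\alpha=\delta/8$. Consider $n+1$ i.i.d. pairs and independent Bernoulli$(\alpha)$ variables $M_1,\dots,M_{n+1}$. Given the design, the responses $M_iY_i/\alpha$ are independent, with means $g_0(X_i)$ and central fourth moments at most $(2\sigma/\alpha)^4$. Let $\hat g$ be the estimate of Theorem 2.4 for these responses, with $\alpha$ in place of $\delta$.

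Let $J$ be uniform on $\{1,\dots,n+1\}$ and independent of everything else. Then
$$\mathbb E\big(|\hat g(X_J)-g_0(X_J)|\ \big|\ M_J=0\big)\le\frac{\mathbb E\|\hat g-g_0\|_{n+1}}{1-\alpha}.$$
When $M_J=0$, the estimate does not use $Y_J$. We may therefore define $\tilde g(x)$ by inserting $x$ at position $J$ among the $n$ observed pairs, setting $M_J=0$, and averaging $\hat g(x)$ over $J$ and the other $M_i$. By Jensen's inequality, $\mathbb E\|\tilde g-g_0\|_{L^1(\mu)}$ is at most the left side above.

Bound the right side by Theorem 2.4, conditionally on the design. The result follows from $\mathbb E\|g-g_0\|_{n+1}=\|g-g_0\|_{L^1(\mu)}$, from $(3+\alpha)/(1-\alpha)\le3+\delta$, and from $\rho_{n+1}(\mathcal G_k,2\sigma/\alpha)\le(2/\alpha)\rho_n(\mathcal G_k,\sigma)$. $\square$
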